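# Kernel shaping does not replace skip connections: a separation beyond the kernel regime, and a cross-layer update that closes it

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kernel Shaping (DKS) removes the known initialization-time pathologies of networks without skip connections, yet such networks still train more slowly under gradient descent than residual ones. We prove that for shaped RELU networks the gap is real and can be very large. We compare a skip-free network of depth $D$ with a residual network that computes exactly the same function at initialization. With orthogonal weights, the two also have the same model class. On one and the same fitting problem, gradient descent needs $\mathrm{polylog}(D)$ steps on the residual network, while stable gradient descent needs $D^2/\mathrm{polylog}(D)$ steps on the skip-free one.

The lower bound concerns the full nonlinear dynamics and allows the hidden representations to change completely. It follows from a compression theorem: a trained skip-free network is uniformly close to one in which only a few layers were trained, their number being independent of depth. Finally, we give a stateless update, built from differences between the gradients of adjacent layers, that trains the skip-free network exactly as fast as the residual one.

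## 1 Introduction

The usual explanation for the success of skip connections is that they repair the network at initialization. Without them, gradients explode or vanish and the kernel degenerates. Martens et al. (2021) showed that Deep Kernel Shaping can make the same repairs by transforming the activation function. If the usual explanation were complete, skip connections would then be unnecessary.

Their experiments suggest that it is not complete. Under SGD, shaped networks without skip connections remained slower than those with them. For RELU activations a gap persisted even under K-FAC. They left open why skip-free networks need stronger optimizers, and whether a simple optimizer could be made to train them quickly.

In this work we answer a precise form of both questions for RELU networks. We start from the observation that a shaped network with orthogonal weights *is* a residual network, written in different coordinates. The two forms have the same function, C map and input-output Jacobian, so none of these can account for a difference in training speed. We prove the following.

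1. **Compression.** If training changes the weight matrices by a total of $V$ in spectral norm while keeping them orthogonal, its effect can be reproduced by changing about $V\cdot\mathrm{poly}(\text{width})$ layers. This holds at every depth and for every optimizer.
2. **Slow training without skip connections.** Stable gradient descent therefore needs $N^2/\mathrm{poly}(\text{width},\log D)$ steps to halve the loss on $N$ random labels. Extra layers barely help.
3. **Fast training with them.** Once $D\ge N\cdot\mathrm{poly}(\text{width})$, gradient descent on the residual form fits the same labels in $\mathrm{polylog}(D)$ steps. These steps can be carried out on the skip-free network itself.

The mechanism is simple. A shaped activation is close to the identity, so a small change to one weight matrix has nearly the same effect as the corresponding change to its neighbor. Directions in which neighboring layers agree are very sharp, and they limit the learning rate. Most of the network's capacity lies in directions in which neighboring layers cancel, and these are very flat. Skip connections make the flat directions into coordinates.

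## 2 Outline

Part I defines the two networks and the training problem. Part II gives the compression theorem and the lower bounds. Part III gives the convergence theorem, the separation, and the cross-layer update. Part IV reviews related work and discusses limitations. All proofs are in the Appendix.

# Part I: Theoretical preliminaries

## 3 Networks, optimizers and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for the vector of ones, and $\operatorname{skew}X=(X-X^\top)/2$. The DKS slope bound $\zeta>1$ is fixed. Positive constants $c,C$ depend only on $\zeta$ and may change from line to line. We put $L=\log D$, and assume that $D$ exceeds a constant depending on $\zeta$.

### 3.1 The shaped RELU network

The ***skip-free network*** has $n\times n$ weight matrices $\theta=(W_1,\dots,W_{D+1})$. On an input with $|x|^2=n$ it computes
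$$z_0=x,\qquad h_l=W_lz_{l-1},\qquad z_l=\phi(h_l)\quad(1\le l\le D),\qquad f_\theta(x)=(W_{D+1}z_D)_1 .$$
DKS draws the initial matrices $\theta^0=(W_l^0)$ independently and uniformly from the orthogonal group. It transforms the RELU into
$$\phi(u)=\gamma\,\big(\max(u,-b)-\mu\big).$$

Let $g\sim\mathcal N(0,1)$ and $p=\mathbb P(g<-b)$. For RELUs, DKS imposes the local map conditions $\mathcal C(0)=0$, $\mathcal Q(1)=1$ and $\mathcal C'(1)=\zeta^{1/D}$. These read
$$\mu=\mathbb E\max(g,-b),\qquad \gamma^{-2}=1-p-b\mu-\mu^2,\qquad \gamma^2(1-p)=\zeta^{1/D}.$$
Equivalently, $(b\mu+\mu^2)/(1-p)=1-\zeta^{-1/D}$. The left side is positive and continuous in $b\ge0$, and is asymptotic to $p$ as $b\to\infty$. So a solution $b>0$ exists and satisfies $Dp\to\log\zeta$. It follows that
$$b^2\sim2L,\qquad e^{-b^2/2}\asymp \frac bD,\qquad 0<\mu\le \frac{C}{bD},\qquad 0<\gamma^2-1\le \frac CD,\qquad \gamma^{2D}\ge\zeta. \tag{1}$$

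A unit is ***active*** if its input is below $-b$. The ***overshoot*** of layer $l$ is $\xi_l=\operatorname{RELU}(-h_l-b\mathbf 1)$, so that $z_l=\gamma(h_l+\xi_l-\mu\mathbf 1)$.

### 3.2 The residual form

Suppose the weights are orthogonal. Let $U_l=W_l\cdots W_1$ and $s_l=U_l^\top z_l$, and let $v$ be the first row of $U_{D+1}$. Then $h_l=U_ls_{l-1}$, and
$$s_0=x,\qquad s_l=\gamma\Big(s_{l-1}+U_l^\top\big(\operatorname{RELU}(-U_ls_{l-1}-b\mathbf 1)-\mu\mathbf 1\big)\Big),\qquad f=v^\top s_D. \tag{2}$$
This is a residual network whose branches have one hidden layer and tied weights. We call it the ***residual form***, and regard (2) as its definition for arbitrary matrices $U_l$. The map $(W_l)\mapsto(U_l)$ is a bijection on tuples of orthogonal matrices. At initialization the $U_l$ are again independent and uniform.

### 3.3 Objective and optimizers

Given inputs $x_i$ with $|x_i|^2=n$ and labels $y_i\in[-1,1]$, both networks are trained on
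$$\operatorname{Loss}(\theta)=\frac1N\sum_{i=1}^N\big(F_\theta(x_i)-y_i\big)^2,\qquad F_\theta=\alpha\,(f_\theta-f_{\theta^0}),$$
where $\alpha\ge1$ is an output multiplier. For labels $\pm1$ the initial loss is $1$.

We consider two versions of gradient descent, each applied to every trained matrix $W$:

- ***Free*** gradient descent sets $W\leftarrow W-\eta_tG$, where $G=\nabla_W\operatorname{Loss}$.
- ***Orthogonal*** gradient descent sets $W\leftarrow W\exp(-\eta_tG)$, where $G=\operatorname{skew}(W^\top\nabla_W\operatorname{Loss})$.

The orthogonal version gives the cleaner comparison. It keeps the two model classes identical, and it rules out exploding gradients for the whole of training.

Let $\lambda$ be the top eigenvalue at $\theta^0$ of the Gauss-Newton matrix $\frac2N\sum_i\nabla F(x_i)\nabla F(x_i)^\top$, restricted to the tangent space in the orthogonal case. A run is ***stable*** if $\eta_t\le2/\lambda$ for all $t$. It is ***descending*** if each step lowers the loss by at least $\frac{\eta_t}{10}\sum_l\|G_l\|_F^2$. The values $2$ and $10$ affect only constants.

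Some of our results use the following assumption.

**Assumption A.** The initialization is random as in Section 3.1. Moreover $n\ge L^{13}$, $D\ge n^3N$, and $x_i^\top x_j\le n/L^2$ for all $i\ne j$.

Given the two size conditions, independent uniform inputs satisfy the last one with probability tending to $1$.

# Part II: Why training is slow without skip connections

## 4 Trained shaped networks have few trained layers

Define the ***displacement*** and the ***gain*** of $\theta$ by
$$V(\theta)=\sum_{l=1}^{D+1}\|W_l-W_l^0\|,\qquad \rho(\theta)=\prod_{l=1}^{D+1}\max(1,\|W_l\|).$$
Orthogonal weights have gain $1$, and in general $\rho\le e^V$.

DKS is designed to limit the total nonlinearity of a *random* network. For RELUs it does more, since the limit holds for every setting of the weights with bounded gain.

**Lemma 1.** *For every $\theta$ with gain at most $\rho$ and every input with $|x|^2=n$, we have $|h_l|,|z_l|\le C\rho\sqrt n$ and*
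$$\sum_{l=1}^D\big(2b\|\xi_l\|_1+|\xi_l|^2\big)\le C\rho^2n .$$

This lets us slide small weight changes through many consecutive layers and merge them. The cost depends on the total overshoot, and not on the number of layers crossed.

**Theorem 2.** *Let $\theta^0$ be any tuple of orthogonal matrices, let $\theta$ have gain at most $\rho$, and let $0<\delta\le1$. Then there is a $\theta'$ with gain at most $\rho$ that differs from $\theta^0$ in at most*
$$2+C\rho^5n^{3/2}\,V(\theta)/\delta^2$$
*layers, and satisfies $|f_\theta(x)-f_{\theta'}(x)|\le\delta$ whenever $|x|^2=n$.*

Both results are proved in Appendix A. Neither bound involves the depth.

**Remark.** The untouched layers of $\theta'$ still compute a random nonlinear function. The theorem limits how much *training* can have added to that function.

## 5 Lower bounds on training time

### 5.1 A bound for arbitrary optimizers

A few trained layers cannot store many labels. This gives the following theorem, proved in Appendix C.1.

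**Theorem 3.** *Fix any orthogonal $\theta^0$, any inputs with $|x_i|^2=n$, and $\rho\ge1$. Suppose $N\ge Cn^2\log(\alpha\rho nD)$, and let the labels be independent uniform signs. With probability at least $1-e^{-N/12}$, every $\theta$ with gain at most $\rho$ and loss at most $1/2$ satisfies*
$$V(\theta)\ \ge\ \frac{c\,N}{\alpha^2\rho^5\,n^{7/2}\log(\alpha\rho nD)} .$$

**Remark.** Consider any optimizer that keeps $\|W_l\|\le1$ and changes each matrix by at most $B/D$ per step, whatever its momentum or preconditioner. It needs at least $cN/(B\alpha^2n^{7/2}\log(\alpha nD))$ steps. The scale $1/D$ is natural, since rotating every layer coherently by $B/D$ rotates the linear part of the network by about $B$.

**Remark.** No linearization is involved. For large $N$ the displacements that the theorem covers are far greater than $1$. The theorem includes the standard scale $\alpha=1$, and its proof is unchanged if $f_{\theta^0}$ is not subtracted.

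### 5.2 Implications for gradient descent

Because neighboring layers act alike, their contributions to the curvature add up.

**Proposition 4.** *Under Assumption A, with probability at least $1-1/D$, the skip-free network has $\lambda\ge c\,\alpha^2D/n^2$.*

**Theorem 5.** *Suppose Assumption A holds, $N\ge n^5$, $\alpha\le D$, and the labels are uniform signs independent of each other and of $\theta^0$. With probability at least $1-C/n$, the following holds for every run on the skip-free network that reaches loss $1/2$ in $T$ steps.*

1. *If it is orthogonal, stable and descending, then $T\ge cN^2/(\alpha^2n^9L^2)$.*
2. *If it is orthogonal and stable, then $T\ge cN/(\alpha^2n^{13/2}L)$. This remains true with arbitrary mini-batches.*
3. *If it is orthogonal and descending, with non-increasing learning rates of any size, then $T\ge cN/(\alpha^2n^{11}L^2)$.*
4. *If it is free, stable and descending, then $T\ge c\min\{\alpha^2/n^2,\ N^2/(\alpha^2n^9L^2)\}$.*

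The proofs are in Appendices C.2 and C.3.

# Part III: Rapid training in residual coordinates

## 6 Convergence of the residual form and its consequences

### 6.1 Convergence

We train $U_1,\dots,U_D$ in (2) and hold the readout $v$ fixed.

**Theorem 6.** *Suppose Assumption A holds and $\alpha\ge n^3$. With probability at least $1-1/D$, the following is true for all labels in $[-1,1]$. Free or orthogonal gradient descent on the residual form, with learning rate $\eta=c_0N/(\alpha^2n)$ for a small constant $c_0$, is stable and satisfies*
$$\max_i|F_{\theta_t}(x_i)-y_i|\le(1-c/L^5)^t\qquad\text{for all }t\ge0 .$$
*In the orthogonal case, the corresponding skip-free weights always have $V\le CNL^8/\alpha$.*

The proof is in Appendices B and D. Each input activates only $O(n)$ of the $nD$ units, and different inputs rarely activate units in the same layer. In the residual form, a layer receives almost no gradient from an input that does not activate it, so the training cases nearly decouple. In the skip-free form, that same layer still carries the input's entire signal through a trainable matrix.

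**Remark.** The bound on $V$ shows that the linear dependence on $N$ in Theorem 3 is optimal.

### 6.2 The separation

Combining Theorems 5 and 6 gives our main conclusion.

**Corollary 7.** *Let $n=\lceil L^{13}\rceil$ and $N=\lfloor D/n^3\rfloor$. Draw the inputs uniformly from the sphere of radius $\sqrt n$, and the labels as uniform signs. With probability tending to $1$ as $D\to\infty$, the step counts are as follows.*

| Weights | $\alpha$ | Residual form, steps to loss $\delta$ | Skip-free network, stable descending steps to loss $1/2$ |
|---|---|---|---|
| Orthogonal | $n^3$ | $O(\log^5\!D\,\log(1/\delta))$ | at least $D^2/\mathrm{polylog}(D)$ |
| Free | $\sqrt N$ | $O(\log^5\!D\,\log(1/\delta))$ | at least $D/\mathrm{polylog}(D)$ |

*In the first row, $D/\mathrm{polylog}(D)$ steps are still needed if the run is only stable, or only descending with non-increasing learning rates.*

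In the first row the two networks share their objective, model class and starting point. They have $N\,\mathrm{polylog}(N)$ parameters, and the output multiplier is polylogarithmic.

### 6.3 The same speed without skip connections

Since $W_l=U_lU_{l-1}^\top$, replacing $U_l$ by $e^SU_l$ for a skew-symmetric $S$ replaces $(W_l,W_{l+1})$ by $(e^SW_l,W_{l+1}e^{-S})$. The gradient of the loss with respect to $S$ at $S=0$ is
$$R_l=\operatorname{skew}\big(\nabla_{W_l}\!\operatorname{Loss}\;W_l^\top-W_{l+1}^\top\,\nabla_{W_{l+1}}\!\operatorname{Loss}\big),\qquad 1\le l\le D.$$
Set $R_0=R_{D+1}=0$. Orthogonal gradient descent on the residual form is then exactly the update
$$W_l\ \leftarrow\ \exp(-\eta R_l)\,W_l\,\exp(\eta R_{l-1}). \tag{3}$$
Theorem 6 therefore applies to the skip-free network trained with (3).

This update uses ordinary gradients, keeps no state, and estimates no curvature. For a linear network every $R_l$ is zero. So (3) discards the part of the gradient on which neighboring layers agree, which is what permits a large step on the rest.

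# Part IV: Related work and conclusions

## 7 Review of related work

**Shaped networks.** Zhang, Botev and Martens (2022) showed that a shaped Leaky RELU network has the C map of a rescaled ResNet. They again found SGD slow without skip connections, and suggested curvature as the cause. Li, Nica and Roy (2022) derived infinite-depth limits of shaped networks at initialization. Li and Nica (2024) matched such a limit with that of a ResNet, and cautioned that the training dynamics would probably differ. Corollary 7 proves a difference of this kind between networks that are identical at initialization.

**Benefits of skip connections.** For nonlinear networks, earlier accounts rely on a defect of the skip-free network at initialization. Examples are shattered gradients (Balduzzi et al., 2017), a degenerate tangent kernel (Huang et al., 2020), and large finite-width fluctuations (Littwin et al., 2020). For linear networks, Shamir (2019) proved slow convergence in the scalar case, and Zhang et al. (2026) showed that the placement of shortcuts affects the rate. Hu et al. (2020) proved that orthogonally initialized linear networks train efficiently at a width independent of depth. Our result shows that orthogonality and shaping together do not give depth-independent training time once the task uses the capacity of the depth.

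**Compression.** Deriving capacity bounds from compression is a standard idea (Arora et al., 2018). The bound of Bartlett et al. (2017) contains the factor $(\sum_l\|W_l-W_l^0\|^{2/3})^3$, up to powers of the width. This is about $DV^2$ when the displacement is evenly spread, which is too weak for a separation. The depth-free bounds of Golowich et al. (2018) need bounded products of Schatten norms, and those of Marion (2023) concern residual networks whose weights vary slowly with depth.

Our proof of Theorem 2 adapts the stability argument for reflection in a convex set (Moreau, 1977; Tanaka, 1979). The view of RELU as a proximal map appears in Combettes and Pesquet (2020). The new observation is that DKS's shift places a ball around the origin inside the convex set, and that this yields a depth-free compression.

**Upper bounds and optimizers.** Tied residual blocks like (2) were studied by Meunier et al. (2022). Lee et al. (2022) proved trainability of infinitely deep narrow networks from a specially designed initialization. The proof of Theorem 6 uses the output scaling of Chizat et al. (2019) and the counting of borderline units from Du et al. (2019). Vershynin (2020) used large thresholds to make representations sparse and nearly orthogonal.

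Update (3) couples adjacent layers, as does the block-tridiagonal version of K-FAC (Martens and Grosse, 2015). Meng et al. (2026) also couple updates across depth, by smoothing them where we take differences.

## 8 Conclusions

We showed that skip connections have an effect on optimization that no property of the initial function can capture. In a shaped RELU network without them, the amount that stable gradient descent can learn in a given time is nearly independent of depth. In residual coordinates it is nearly proportional to depth. The difference is one of parameterization, and a simple cross-layer update removes it.

## 9 Limitations and future directions

- The results concern the DKS-transformed RELU. Shaped smooth activations and shaped Leaky RELUs have slopes above $1+O(1/D)$, so the proof of Theorem 2 does not apply. In particular we do not explain why K-FAC succeeds for them.
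- The separation is asymptotic. The powers of $n$ and $L$ are not optimized, and the depths required are far beyond those used in practice. We have not tested (3) experimentally.
- For free weights the separation needs $\alpha$ to be a power of $N$. For small $\alpha$, Theorem 3 shows only that either the displacement or the gain must become large.
- The task is fitting random labels. For small mini-batches our bound counts steps, and does not give a separation in epochs.

# Appendix

## A Mathematical details for Section 4

Let $\Pi h=h+\xi$ be the projection of $h$ onto $[-b,\infty)^n$. Checking each coordinate gives
$$|\Pi h|^2=|h|^2-2b\|\xi\|_1-|\xi|^2,\qquad \langle \Pi h-\Pi h',\,\xi-\xi'\rangle\le0. \tag{4}$$

### A.1 Proof of Lemma 1

Let $\rho_l=\prod_{j\le l}\gamma\max(1,\|W_j\|)$, so that $1\le\rho_l\le C\rho$. Since $|\Pi h|\le|h|$,
$$|z_l|/\rho_l\le|z_{l-1}|/\rho_{l-1}+\gamma\mu\sqrt n .$$
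By (1), both $|z_l|/\rho_l$ and $|h_l|/\rho_l$ are at most $C\sqrt n$. Expanding $|z_l|^2$ and using (4) now gives
$$\frac{|z_l|^2}{\rho_l^2}\le\frac{|z_{l-1}|^2}{\rho_{l-1}^2}-\frac{2b\|\xi_l\|_1+|\xi_l|^2}{\rho_l^2}+C\mu n .$$
Summing over $l$ proves the lemma. ∎

### A.2 Proof of Theorem 2

Let $d_l=\|W_l-W_l^0\|$ and $0<\omega\le1/2$. Split $1,\dots,D$ into consecutive blocks. A block ends as soon as the sum of its $d_l$ exceeds $\omega$, or at $l=D$. There are at most $1+V/\omega$ blocks.

Set $M_0=I$ and $W'_{D+1}=W_{D+1}$. For $l\le D$ define
$$(W_l',M_l)=\begin{cases}(W_lM_{l-1},\ I)&\text{if $l$ ends a block,}\\ (W_l^0,\ W_lM_{l-1}W_l^{0\top})&\text{otherwise.}\end{cases}$$
In both cases $W_lM_{l-1}=M_lW_l'$. At the end of a block, $\|W'_l\|$ is at most the product of the $\|W_j\|$ over that block, so $\theta'$ has gain at most $\rho$. Inside a block,
$$1+\|M_l-I\|\le(1+d_l)(1+\|M_{l-1}-I\|).$$
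Hence $\|M_l-I\|\le e^\omega-1\le2\omega$ for all $l$.

Use primes for the network $\theta'$, and let $\Delta_l=z_l-M_lz_l'$. Put
$$a=\Pi h_l-M_l\Pi h_l',\qquad a'=\xi_l-M_l\xi'_l .$$
Then $a-a'=h_l-M_lh'_l=W_l\Delta_{l-1}$, and so
$$|a|^2\le|W_l\Delta_{l-1}|^2+2\langle a,a'\rangle .$$
If $M_l$ were the identity, the inner product would be non-positive by (4). Therefore, by Lemma 1,
$$\langle a,a'\rangle\le C\omega\rho\sqrt n\,(|\xi_l|+|\xi'_l|).$$
Also $\Delta_l=\gamma\big(a-\mu(I-M_l)\mathbf 1\big)$ and $|a|\le C\rho\sqrt n$. Thus
$$|\Delta_l|^2\le\gamma^2\|W_l\|^2|\Delta_{l-1}|^2+C\omega\rho\sqrt n\,\big(|\xi_l|+|\xi_l'|+\mu\sqrt n\big).$$

We iterate this from $\Delta_0=0$ and apply Lemma 1 to both networks. Since $M_D=I$, we obtain
$$|f_\theta(x)-f_{\theta'}(x)|^2\le\|W_{D+1}\|^2|\Delta_D|^2\le C\omega\rho^5n^{3/2}.$$
Taking $\omega=c\,\delta^2/(\rho^5n^{3/2})$ completes the proof. ∎

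## B The network at initialization

We work in the residual form. Let $\Sigma_l$ be the diagonal indicator matrix of the active units, and define the backward vectors by
$$g_D=v,\qquad g_{l-1}=\gamma(I-U_l^\top\Sigma_lU_l)g_l .$$
Call a pair $(i,k)$ ***near*** at layer $l$ if $h_{l,k}(x_i)\le-b+1/b$. Let $\mathcal A_i$ be the set of layers that have a near pair involving $x_i$.

**Lemma 8.** *Under Assumption A, with probability at least $1-1/D$, the following hold at initialization for every input $x_i$ and every layer $l$.*

1. *$cn\le|s_l|^2\le2n$ and $\|h_l\|_\infty\le C\sqrt L$.*
2. *Each layer has at most $CL$ near pairs, and $|\mathcal A_i|\le Cn$. At most $CL$ layers of $\mathcal A_i$ have more than one near pair, and at most $CL$ lie among the last $\lfloor D/n\rfloor$ layers.*
3. *At least $cn/L$ units of the network are active. For $t\in\{1/n,\,1/L^2\}$, at most $C(nbt+L^2)$ units have input within $t$ of $-b$.*
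4. *$\|U_lg_l\|_\infty\le C\sqrt{L/n}$, and $|g_l^\top s_{l-1}|,\ |v^\top s_D|\le C\sqrt L$. If at most $n/2$ units after layer $l$ are active, then $|g_l|\ge1/2$.*

**Proof.** Superscripts denote inputs. Let $A$ be a constant to be chosen. Let $\tau$ be the first layer at which
$$|s_l^i|^2>(1+2A/L)n\quad\text{for some }i,\qquad\text{or}\qquad s_l^{i\top}s_l^j>An/L^2\quad\text{for some }i\ne j.$$
We will discard $O(D^4)$ events, each of probability $O(D^{-10})$.

*Step 1: one layer.* Condition on $U_1,\dots,U_{l-1}$ with $l\le\tau$. If $|s_{l-1}|^2=qn$, each coordinate of $h_l$ has density
$$c_nq^{-1/2}\big(1-u^2/(qn)\big)_+^{(n-3)/2},\qquad c_n\to(2\pi)^{-1/2}.$$
For $|u|\ge b-1/b$ this is at most $C\exp(-(1-C/L)u^2/2)$. So by (1), for $t\le1/b$,
$$\mathbb P(h_{l,k}\le-b+1/b)\le C/D,\qquad \mathbb P(|h_{l,k}+b|\le t)\le Cbt/D. \tag{5}$$
If $q\ge1+A/L$, the density on $[-b-2/b,\,-b-1/b]$ is at least $ce^{-u^2/(2q)}$, because $b^4/n\to0$. In that case
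$$\mathbb P(h_{l,k}\le-b-1/b)\ge c_1e^{A/2}/D, \tag{6}$$
where $c_1$ does not depend on $A$.

Next we claim that for any $m\le10L$ distinct pairs $(i_a,k_a)$,
$$\mathbb P(\text{all of them are near})\le(Cb/D)^m. \tag{7}$$
Let $\tilde U$ consist of the rows of $U_l$ that are involved. The sum of the $m$ unit inputs is $\langle\tilde U,X\rangle$, where row $k$ of $X$ is $\sum_{a:k_a=k}s_{l-1}^{i_a}$. Since $l\le\tau$, we have $\|X\|_F^2\le mn(1+C/L)$.

A standard Gaussian matrix $Z$ of the same shape can be written as $(ZZ^\top)^{1/2}\tilde U$ with independent factors. Hence $\mathbb E[Z\mid\tilde U]=\kappa\tilde U$, where $\kappa\ge\mathbb E\sigma_{\min}(Z)\ge\sqrt n-\sqrt m$ by Gordon's bound (see Davidson and Szarek, 2001). By Jensen's inequality, $\langle\tilde U,X\rangle$ is sub-Gaussian with variance proxy $\|X\|_F^2/\kappa^2\le m(1+C/L)$. If all the pairs are near, then $\langle\tilde U,X\rangle\le-m(b-1/b)$. This proves (7).

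*Step 2: counting up to layer $\tau$.* Taking $m=\lfloor10L\rfloor$ in (7), a given layer has $m$ near pairs with probability at most $(CbNn/D)^m\le e^{-m}$.

Suppose $w$ successive events each have conditional probability at most $\pi$. Their count is dominated by a binomial variable, and so is at most $C(\pi w+L)$ with probability $1-D^{-10}$. We apply this to three kinds of layer:

- those in $\mathcal A_i$, for which $\pi=Cn/D$ by (5);
- those in $\mathcal A_i$ with a second near pair, for which $\pi=n^2N(Cb/D)^2\le1/D$ by (7);
- those with a unit within $t$ of $-b$ on $x_i$, for which $\pi=Cnbt/D$ by (5).

This gives claim 2 and the second half of claim 3, for the layers up to $\tau$.

By concentration on the sphere, we may also assume that
$$\|U_ly\|_\infty\le C\sqrt{L/n}\,|y|,\qquad |\mathbf 1^\top U_ly|\le C\sqrt L\,|y|, \tag{8}$$
whenever $y$ is some $s^i_{l-1}$, or the component of some $s^j_{l-1}$ orthogonal to $s^i_{l-1}$. Expanding (2) and bounding the terms that contain $\mu$, we get for $l\le\tau$ and all $i,j$,
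$$\gamma^{-2}s_l^{i\top}s_l^j=s_{l-1}^{i\top}s_{l-1}^j+\xi_l^{i\top}h_l^j+\xi_l^{j\top}h_l^i+\xi_l^{i\top}\xi_l^j+O(\sqrt n/D). \tag{9}$$
The three middle terms are $O(L^2)$. For $i=j$ they sum to $-2b\|\xi_l\|_1-|\xi_l|^2$.

*Step 3: the norms do not trigger $\tau$.* By (9), a layer raises $|s|^2$ by at most $C_1n/D$, with $C_1$ independent of $A$. If it has a unit with input at most $-b-1/b$, the change is at most $C_1n/D-2$.

Suppose $|s_\tau|^2>(1+2A/L)n$. Then there is a window of $w\ge cD/L$ consecutive layers, ending at $\tau$, whose inputs all have $q\ge1+A/L$ and across which $|s|^2$ increases.

By (6), (7) and Bonferroni's inequality, a layer with such an input has a unit at or below $-b-1/b$ with conditional probability at least $\pi=c_1e^{A/2}n/(2D)$. For a fixed window, the probability that all its inputs have this property but fewer than $\pi w/2$ layers have such a unit is at most $e^{-\pi w/8}\le D^{-10}$. Outside these events, the change across the window is at most $w(C_1n/D-\pi)$. This is negative for large $A$, a contradiction.

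*Step 4: the inner products do not trigger $\tau$.* Fix $i\ne j$ and let $I_l=\gamma^{-2l}s_l^{i\top}s_l^j$. Write $s_{l-1}^j=\beta s^i_{l-1}+y$ with $y\perp s^i_{l-1}$. Then
$$\xi_l^{i\top}h_l^j=\beta\,\xi_l^{i\top}h^i_l+\xi_l^{i\top}U_ly .$$
The first term is non-positive when $I_{l-1}\ge0$.

Let $Y_l=\gamma^{-2(l-1)}\xi_l^{i\top}U_ly$. Composing $U_l$ with the reflection that flips $y$ preserves its distribution and negates $Y_l$. So $Y_l$ is conditionally symmetric, and $\exp(u\sum Y_l-\frac{u^2}2\sum Y_l^2)$ is a supermartingale for every real $u$. By (8), Step 2 and Lemma 1,
$$\sum_{l\le\tau}Y_l^2\le CL^2\sum_l|\xi^i_l|^2\le CL^2n .$$
The maximal inequality with $u=\pm(Ln)^{-1/2}$ then bounds all partial sums of the $Y_l$ up to $\tau$ by $C\sqrt{L^3n}$. The same argument applies with $i$ and $j$ exchanged. Step 2 also gives $\sum_{l\le\tau}\xi_l^{i\top}\xi_l^j\le CL^3$.

Now sum (9), starting just after the last layer at which $I_l<0$, or from $l=0$ if there is none. This gives
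$$I_\tau\le\max(I_0,CL^2)+C\sqrt{L^3n}\le2n/L^2 .$$
For $A>2\sup_D\gamma^{2D}$ the second condition defining $\tau$ therefore cannot occur. Hence $\tau>D$, and Step 2 applies to all layers.

*Step 5: the remaining claims.* By (8), no unit is active when $|s_{l-1}|^2\le c_2n$ for a small constant $c_2$. By (9), one layer lowers $|s|^2$ by at most $CL^2$, and the error terms total $O(\sqrt n)$. So $|s_l|^2\ge c_2n/2$ throughout, which completes claim 1.

By (1), $\gamma^{-2D}|s_D|^2\le(1+2A/L)n/\zeta$. Then (9) shows that $\sum_l(2b\|\xi_l\|_1+|\xi_l|^2)\ge cn$. Each active unit contributes at most $CL$ to this sum, which completes claim 3.

Finally, $v$ is a uniform unit vector independent of $U_1,\dots,U_D$, and $g_l$ is its image under a linear map of norm at most $\gamma^D$. Concentration on the sphere gives the upper bounds in claim 4. On the orthogonal complement of the rows that are active after layer $l$, the vector $g_l$ has the same projection as $\gamma^{D-l}v$. If this complement has dimension at least $n/2$, the projection has length at least $1/2$ with probability $1-e^{-cn}$. ∎

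## C Mathematical details for Section 5

### C.1 Proof of Theorem 3

Let $V_*$ be the claimed bound and $\delta=1/(20\alpha)$. Suppose $\theta$ has gain at most $\rho$ and $V(\theta)<V_*$. By Theorem 2, $f_\theta$ is within $\delta$ of a network in which at most $k=2+C\rho^5n^{3/2}\alpha^2V_*$ layers differ from $\theta^0$.

Round those layers to an $\epsilon$-net of the spectral ball of radius $\rho$, where $\epsilon=c\delta/(\rho^2\sqrt nD)$. The net can be chosen with at most $(3\rho/\epsilon)^{n^2}$ elements. Rounding one matrix at a time keeps the gain below $2\rho$. By Lemma 1, each rounding changes the output by at most $C\rho^2\sqrt n\,\epsilon$, so the total change is at most $\delta$.

Thus $F_\theta$ is uniformly within $1/10$ of a member of a family $\mathcal F$ that does not depend on the labels. Counting the choices of layers and of net points gives
$$\log|\mathcal F|\le Ckn^2\log(\alpha\rho nD)\le N/12$$
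for suitable constants in the theorem.

If $\theta$ has loss at most $1/2$, the vector $a\in\mathbb R^N$ of predictions of that member satisfies $|a-y|^2\le2N/3$. This forces $a\ne0$ and
$$a^\top y\ge\tfrac12\big(|a|^2+N/3\big)\ge|a|\sqrt{N/3}.$$
By Hoeffding's inequality this has probability at most $e^{-N/6}$ for each $a$. A union bound over $\mathcal F$ finishes the proof. ∎

### C.2 Proof of Proposition 4

Work on the event of Lemma 8, and let $m=\lfloor D/n\rfloor$. For a skew-symmetric $S$, consider the tangent direction $\dot W_{l+1}=W_{l+1}U_lSU_l^\top$ for $D-m<l\le D$. Its squared norm is $m\|S\|_F^2$. The derivative of $f$ along it is $\langle S,H\rangle$, where
$$H=\operatorname{skew}\sum_{l=D-m+1}^Dg_ls_l^\top .$$

Each input has at most $CL^2$ active units in the last $m$ layers. For these layers, claims 1 and 4 of Lemma 8 therefore give $|s_l-s_D|\le CL^{5/2}$ and $|g_l-v|\le CL^{5/2}/\sqrt n$. Moreover
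$$\|\operatorname{skew}(vs_D^\top)\|_F^2=\tfrac12\big(|s_D|^2-(v^\top s_D)^2\big)\ge cn .$$
So $\|H\|_F^2\ge cm^2n$ for every input. Averaging the Rayleigh quotient over an orthonormal basis of the skew-symmetric matrices gives
$$\lambda\ge \frac{c\,\alpha^2m^2n}{mn^2}\ge \frac{c\,\alpha^2D}{n^2}.$$
The unrestricted eigenvalue is at least as large. ∎

### C.3 Proof of Theorem 5

Let $V_*=cN/(\alpha^2n^{7/2}L)$, and apply Theorem 3 with $\rho=e$. Reaching loss $1/2$ requires $V\ge V_*$ for orthogonal weights. Since $\rho(\theta)\le e^{V(\theta)}$, it requires $V\ge\min(1,V_*)$ for free weights.

In either version, one step moves $W_l$ by at most $\eta_t\|G_l\|_F$. In a descending run we have $\sum_t\eta_t\sum_l\|G_l\|_F^2\le10$. The Cauchy-Schwarz inequality then gives
$$V(\theta_T)^2\le10(D+1)\sum_{t<T}\eta_t. \tag{10}$$
A stable run has $\eta_t\le Cn^2/(\alpha^2D)$ by Proposition 4, so $V(\theta_T)^2\le Cn^2T/\alpha^2$. This proves claims 1 and 4.

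For orthogonal weights, $\|\nabla_{W_l}F(x_i)\|_F$ and $|F(x_i)-y_i|$ are always at most $C\alpha\sqrt n$. So a stable step on any mini-batch raises $V$ by at most $C\eta_tD\alpha^2n\le Cn^3$. This proves claim 2.

For claim 3, let $a_i$ be the derivative of $F(x_i)$ at $\theta^0$ along a unit top eigenvector of the Gauss-Newton matrix. Then $|a|^2=N\lambda/2$ and $a_i^2\le C\alpha^2nD\le Cn^3\lambda$. By the Berry-Esseen theorem,
$$\mathbb P\big(|a^\top y|\le|a|/n\big)\le C/n+C\sqrt{n^3/N}\le C/n .$$
Outside this event, the initial gradient has squared norm at least $2\lambda/(Nn^2)$. The first step can then be descending only if $\eta_0\le5Nn^2/\lambda$. Substituting $\eta_t\le\eta_0$ into (10) proves claim 3. ∎

## D Mathematical details for Section 6

Work on the event of Lemma 8, and mark initial values with a superscript $0$. Backpropagation in (2) gives
$$\nabla_l:=\nabla_{U_l}f=\gamma\big((\xi_l-\mu\mathbf 1)g_l^\top-\Sigma_lU_lg_ls_{l-1}^\top\big). \tag{11}$$
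Let $\Gamma_l=\nabla_l$ in the free case, and $\Gamma_l=\operatorname{skew}(U_l^\top\nabla_l)$ in the orthogonal case. Write $\Gamma=(\Gamma_1,\dots,\Gamma_D)$. Let $\mathcal N$ be the set of weights with $\|U_l-U_l^0\|\le n^{-3}$ for all $l$.

### D.1 Gradients near the initialization

**Lemma 9.** *For each input $x_i$, throughout $\mathcal N$:*

1. *$\|\Gamma-\Gamma^0\|_F\le CL^{5/2}$.*
2. *$\|\Gamma_l\|_F\le CL^{5/2}$ for $l\in\mathcal A_i$, and $\|\Gamma_l\|_F\le C\sqrt n/D$ for $l\notin\mathcal A_i$.*
3. *$cn/L^5\le\|\Gamma^0\|_F^2\le Cn$.*

**Proof.** *Forward pass.* We show by induction that $|s_l-s_l^0|\le Cn^{-3/2}$. The bound for $l-1$ gives $|h_l-h_l^0|\le1/n$.

If $l\notin\mathcal A_i$, no unit is active under either set of weights. If $l\in\mathcal A_i$, the map $s\mapsto s+U_l^\top\operatorname{RELU}(-U_ls-b\mathbf 1)$ differs at $s_{l-1}$ by at most $Cn^{-5/2}$ from its initial version, which is a projection onto a convex set and hence $1$-Lipschitz. In every layer the shift term changes by at most $\mu n^{-5/2}$. Summing these errors, with $|\mathcal A_i|\le Cn$ and $\gamma^D\le C$, closes the induction.

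It follows from claim 3 of Lemma 8 that $\Sigma_l$ and $\Sigma_l^0$ differ in at most $CL^2$ entries over the whole network.

*Backward pass.* Let $\delta_l=g_l-g_l^0$ and $B_l=\Sigma_lU_l$. Then $\delta_D=0$ and
$$\delta_{l-1}=\gamma(I-B_l^\top B_l)\delta_l+\varepsilon_l,\qquad \varepsilon_l=-\gamma\big(B_l^\top B_l-B_l^{0\top}B_l^0\big)g_l^0 .$$
Consider the two sums $\sum_l|\varepsilon_l|$ and $\sum_l|(B_l-B_l^0)g_l^0|$. The change of weights contributes at most $Cn^{-3}$ for each layer of $\mathcal A_i$, and nothing elsewhere. Each changed entry of $\Sigma_l$ contributes at most $C\sqrt{L/n}$, by claim 4 of Lemma 8. So both sums are at most $E:=CL^{5/2}/\sqrt n$.

Since $\|B_l\|^2\le3/2$, we have $|(I-B_l^\top B_l)\delta|^2\le|\delta|^2-\frac12|B_l\delta|^2$ for every vector $\delta$. This gives $|\delta_l|\le CE$, and then
$$|\delta_{l-1}|^2\le\gamma^2\big(|\delta_l|^2-\tfrac12|B_l\delta_l|^2\big)+CE|\varepsilon_l| .$$
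Summing over $l$ yields $\sum_l|B_l\delta_l|^2\le CE^2$. In the same way, the identity $|g^0_{l-1}|^2=\gamma^2(|g_l^0|^2-|B_l^0g_l^0|^2)$ yields $\sum_l|B_l^0g^0_l|^2\le C$.

*Claims 1 and 2.* By (11),
$$\begin{aligned}\gamma^{-1}(\nabla_l-\nabla_l^0)={}&(\xi_l-\xi_l^0)g_l^\top+(\xi_l^0-\mu\mathbf 1)\delta_l^\top-B_l\delta_ls_{l-1}^\top\\&-(B_l-B_l^0)g_l^0s_{l-1}^\top-B_l^0g_l^0(s_{l-1}-s^0_{l-1})^\top .\end{aligned}$$
By the bounds above and Lemma 1, the squared norms of the five terms sum over $l$ to at most $C/n$, $CnE^2$, $CnE^2$, $CnE^2$ and $Cn^{-3}$. Hence $\|\nabla-\nabla^0\|_F\le CL^{5/2}$.

The same bounds give $\|\nabla^0\|_F^2\le Cn$, which is the upper bound in claim 3. Claim 1 follows in both the free and the orthogonal case.

A layer has at most $CL$ active units, so Lemma 8 gives $\|\nabla_l^0\|_F\le CL$. For $l\notin\mathcal A_i$ we have $\nabla_l=-\gamma\mu\mathbf 1g_l^\top$. Claim 2 follows.

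*The lower bound in claim 3.* It suffices to treat the orthogonal case. We drop the indices $l$ and $0$, and write $s=s_{l-1}$, $a=U^\top\xi$ and $P=U^\top\Sigma U$. Up to a term of norm $C\sqrt n/D$, the matrix $\gamma^{-1}U^\top\nabla$ equals $X=ag^\top-Pgs^\top$. We have
$$(X-X^\top)g=|g|^2a-(s^\top g)Pg-(a^\top Pg)\,g+|Pg|^2s .$$
By Lemma 8, $|Pg|\le CL/\sqrt n$ and $|a|\le CL$, so the last three terms have norm at most $CL^2/\sqrt n$. Therefore $\|\Gamma_l^0\|_F\ge c|\xi_l|$ whenever $|g_l|\ge1/2$ and $|\xi_l|\ge L^{-2}$.

Now take the last $\lceil cn/L\rceil$ active units of the network. Their layers have $|g_l|\ge1/2$, by claim 4 of Lemma 8. By claim 3 of that lemma, at least half of them have overshoot greater than $L^{-2}$. Hence $\|\Gamma^0\|_F^2\ge cn/L^5$. ∎

### D.2 Proof of Theorem 6

Let $r_i=F(x_i)-y_i$, and let $\Gamma^i$ denote the gradient for input $x_i$. The update direction satisfies
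$$\eta G_l=\frac{2c_0}{\alpha n}\sum_jr_j\Gamma_l^j .$$

We argue by induction. Suppose that the iterates up to time $t$ lie in $\mathcal N$ and satisfy the claimed error bound. Each layer belongs to at most $CL$ of the sets $\mathcal A_j$, so Lemma 9 gives $\sum_j\|\Gamma_l^j\|_F\le CL^{7/2}$. The total path length of $U_l$ through the next step is therefore at most
$$\frac{CL^{7/2}}{\alpha n}\sum_{t'\ge0}(1-c/L^5)^{t'}\le\frac{CL^{17/2}}{\alpha n}\le n^{-3}.$$
So the whole segment or geodesic traced by that step lies in $\mathcal N$.

Along this path every unit input is a Lipschitz function of the path parameter. Its derivative vanishes almost everywhere on the set where it equals $-b$. Formula (11) thus gives the correct derivative of $f$ almost everywhere on the path. Writing $\bar\Gamma^i$ for the average of $\Gamma^i$ along the step, the new residuals are exactly
$$r_i^+=r_i-\frac{2c_0}{n}\sum_jK_{ij}r_j,\qquad K_{ij}=\langle\bar\Gamma^i,\Gamma^j\rangle .$$

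Since $n\ge L^{13}$, claims 1 and 3 of Lemma 9 give $cn/L^5\le K_{ii}\le Cn$.

For the off-diagonal entries, Lemma 8 gives $\sum_{j\ne i}|\mathcal A_i\cap\mathcal A_j|\le CL^2$. We split the layers into those inside and outside $\mathcal A_i$, and use claim 2 of Lemma 9 together with $D\ge n^3N$:
$$\sum_{j\ne i}|K_{ij}|\le CL^{5/2}\Big(L^{5/2}\cdot L^2+n\cdot\frac{N\sqrt n}{D}\Big)+\frac{C\sqrt n}{D}\Big(L^{5/2}nN+N\sqrt n\Big)\le CL^7 .$$
This is at most $K_{ii}/2$. For small $c_0$ it follows that
$$\|r^+\|_\infty\le(1-c/L^5)\|r\|_\infty ,$$
which completes the induction.

At initialization the same row-sum bound shows that the residual form has $\lambda\le C\alpha^2n/N$. The run is therefore stable for small $c_0$.

Finally, $\sum_{j,l}\|\Gamma^j_l\|_F\le CNnL^{5/2}$, so the path lengths of all the $U_l$ sum to at most $CNL^8/\alpha$. In the orthogonal case $V\le2\sum_l\|U_l-U_l^0\|$, which gives the last claim. ∎
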